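# A Short Decidability Proof for Hypernode Automata with Boolean or Decoupled Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartocci, Henzinger, Nickovic, and Oliveira da Costa introduced hypernode automata to specify asynchronous hyperproperties, and stated that their model-checking problem is decidable. Their paper suggests two semantics. In the *path semantics*, prescribed by their definition of acceptance, all variables of a trace segment come from one execution. In the *product semantics*, suggested by their algorithm, each variable may come from a different execution. We give a short, self-contained proof of decidability for all hypernode automata under the product semantics over any finite domain, and under the path semantics over the Boolean domain. The remaining case is false: under the path semantics, model checking is undecidable over every domain with at least three values.

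## 1 Introduction

Information-flow policies compare several executions of a system, and in a concurrent system these executions need not advance at the same speed. Hypernode automata [1] express such comparisons. Their transitions align executions at designated actions. Their states carry first-order formulas that compare, up to stuttering and prefixing, the values that variables take between two actions.

The main theorem of [1, Theorem 23] states that hypernode automata can be model checked against finite action-labeled Kripke structures. Its proof develops a new class of stutter-free automata, with determinization, completion, and complementation. It then applies a filtration to their self-compositions, and finally joins the specification with an automaton of Kripke substructures.

We use ordinary finite automata instead. We code trace segments by words or by numbers, so that a trace quantifier becomes a projection. Two subset constructions then reduce a hypernode automaton to finitely many formula checks. The argument has two lemmas and assumes only the elementary closure properties of regular languages.

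We do not prove the theorem exactly as stated in [1], because with the definition of acceptance given there it is false. Section 2 shows the source of the trouble, and Section 3 fixes the definitions. Section 4 contains the decidability proof, followed by the refutation of the remaining case. Section 5 credits the techniques we use. All result numbers from [1] refer to its arXiv version.

#### Summary of contributions

For unrestricted hypernode automata, with any number of variables and any quantifier alternation, we settle model checking as follows.

| | At most two values | Three or more values |
|---|---|---|
| **Product semantics** | decidable (Theorem 6a) | decidable (Theorem 6a) |
| **Path semantics** | decidable (Theorem 6b) | undecidable (Theorem 8) |

The path semantics remains decidable over every finite domain if each trace variable is used with only one program variable (Corollary 7). This covers observational determinism. We do not claim the running times stated in [1]: over four values, hypernode logic has no elementary model-checking algorithm under either semantics (Proposition 9).

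## 2 Motivating Example

Consider a two-bit counter whose variables $(x,y)$ cycle through
$$(0,0)\to(0,1)\to(1,0)\to(1,1)\to(0,0).$$
Start in $(0,0)$, stop in $(1,1)$, and delete consecutive repetitions from the history of each variable. The resulting pairs of histories are
$$T=\{((01)^n,(01)^{2n})\mid n\ge1\}.$$
In every pair, the history of $x$ is a prefix of the history of $y$. If the two histories may come from different executions, we also obtain $((01)^3,(01)^2)$, which violates this property. So the two semantics differ.

No finite automaton that reads both histories in lockstep, padding the shorter one at its end, accepts exactly $T$. For large $n$ it would repeat a state after the history of $x$ has ended, and pumping would lengthen $y$ alone. Stutter-free automata read their input in this way. Hence the translation of Kripke structures into such automata [1, Lemma 15] fails for the path semantics.

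Two descriptions remain available. Each variable by itself has a regular set of histories. Moreover, a Boolean history without repetitions is determined by its first value and its number of changes, and these numbers obey linear constraints, here $n_y=2n_x+1$ with $n_x$ odd. These descriptions give the two cases of our theorem.

## 3 Hypernode Automata

We recall the formalism of [1]. Fix nonempty finite sets $X$ of program variables, $\Sigma$ of values, and $A$ of actions. Let $A_\varepsilon=A\cup\{\varepsilon\}$, where $\varepsilon$ is the empty label.

### 3.1 Hypernode Logic

A *segment* is a nonempty finite sequence $v_0\dots v_n$ of valuations $v_i\in\Sigma^X$. Its *unzipping* is the tuple $\tau\in(\Sigma^+)^X$ with $\tau(x)=v_0(x)\dots v_n(x)$. The *stutter reduction* $\lfloor u\rfloor$ of a word $u$ replaces each maximal block of equal letters by one letter. We apply it to tuples componentwise and to sets elementwise.

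Formulas are given by
$$\varphi::=\exists\pi\,\varphi\mid\neg\varphi\mid\varphi\wedge\varphi\mid x(\pi)\precsim y(\pi'),$$
where $x,y\in X$ and $\pi,\pi'$ are trace variables. Over a nonempty set $T\subseteq(\Sigma^+)^X$, trace variables range over $T$. When $\pi,\pi'$ denote $\tau,\tau'$, the atom $x(\pi)\precsim y(\pi')$ holds iff $\lfloor\tau(x)\rfloor$ is a prefix of $\lfloor\tau'(y)\rfloor$. This defines $T\models\varphi$. As in [1], the empty set is a model of no formula, and free variables are read existentially. We may therefore assume that $\varphi$ is closed.

### 3.2 Hypernode Automata

An *action-labeled trace* is a finite or infinite sequence over $\Sigma^X\times A_\varepsilon$. Its *action sequence* lists its labels other than $\varepsilon$. Cutting the trace after each such label yields one segment for each action. Any unfinished tail is discarded.

Let $R$ be a set of such traces, $p,r\in A^*$, and $a\in A$. The *slice* $R(p,a,r)$ consists of the unzipped $(|p|+1)$-th segments of those traces in $R$ whose action sequence begins with $par$.

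**Definition 1.** A *hypernode automaton* $\mathcal H=(Q,\hat q,\gamma,\delta)$ has a finite set $Q$ of states, an initial state $\hat q$, a closed formula $\gamma(q)$ for each state $q$, and a transition function $\delta:Q\times A\to Q$, which we extend to words. It *accepts* $R$ iff every nonempty slice satisfies
$$R(p,a,r)\models\gamma(\delta(\hat q,p)).$$

This is the acceptance condition of [1, Definition 4 and the paragraph following it], with the action pattern written as $par$. In the notation used there, our slice is $\mathrm{Unzip}(R[par](p,a))$.

## 4 Model Checking

### 4.1 Action-labeled Kripke Structures

A *Kripke structure* $K=(W,\Delta,V)$ has a finite set $W$ of worlds, transitions $\Delta\subseteq W\times W$, and values $V(w,x)\in\Sigma$. We write $V(w)$ for the valuation at $w$. An *action labeling* is a map $\mathbb A:\Delta\to2^{A_\varepsilon}$.

A finite or infinite path $w_0a_0w_1a_1\dots$, with $(w_i,w_{i+1})\in\Delta$ and $a_i\in\mathbb A(w_i,w_{i+1})$, generates the trace with one pair $(V(w_i),a_i)$ for each transition taken. The set of all traces generated from $w_0$ is $\mathrm{Zip}(K,\mathbb A,w_0)$.

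> **Model checking hypernode automata.** Given $K,\mathbb A,w_0$, and $\mathcal H$, decide whether $\mathcal H$ accepts $\mathrm{Zip}(K,\mathbb A,w_0)$.

An *open Kripke structure* $\mathbb K=(K,I,O)$ has entry worlds $I\subseteq W$ and exit worlds $O\subseteq W$. The set $\mathrm{Unzip}(\mathbb K)$ consists of the unzippings of $V(w_0)\dots V(w_n)$ for all paths $w_0\dots w_n$ from $I$ to $O$, where $n\ge0$.

> **Model checking hypernode logic.** Given $\mathbb K$ and $\varphi$, decide whether $\mathrm{Unzip}(\mathbb K)\models\varphi$.

**Definition 2.** The two problems as just stated use the *path semantics*. In the *product semantics*, each set $T$ on which a formula is evaluated is first replaced by
$$T^\times=\prod_{x\in X}\{\tau(x)\mid\tau\in T\}.$$

Acceptance in [1, Section 3.2] uses the path semantics. In contrast, [1, Section 4.2] defines the segments of an open structure one variable at a time, and the construction in [1, Definition 14] moves an independent pointer for each variable. The product semantics formalizes that reading.

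### 4.2 Model Checking Hypernodes

#### From first-order formulas to finite automata

Let $\Gamma$ be a finite alphabet with a distinguished *blank*. Let $U$ be the set of infinite sequences over $\Gamma$ that are eventually blank. A finite word $\alpha$ over $\Gamma^k$ has $k$ tracks, and extending them with blanks gives a tuple $[\alpha]\in U^k$. A relation $S\subseteq U^k$ is *regular* if a finite automaton accepts $\{\alpha\mid[\alpha]\in S\}$. The following lemma is classical [5, 7].

**Lemma 3.** *Given automata for regular relations $S_1,\dots,S_m$, one can decide whether a first-order sentence holds in $(U,S_1,\dots,S_m)$.*

*Proof.* Let $z_1,\dots,z_k$ be the variables of the sentence. For each subformula $\psi$, we build an automaton that accepts $\alpha\in(\Gamma^k)^*$ iff the assignment $[\alpha]$ satisfies $\psi$. For an atom, run the given automaton on the relevant tracks. For negation and conjunction, take complement and intersection.

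For $\exists z_i\,\psi$, modify the automaton for $\psi$ so that it guesses the letters of track $i$ instead of reading them. Then make a state accepting whenever the modified automaton can reach an accepting state from it by reading all-blank letters. The result accepts $\alpha$ iff appending blanks and overwriting track $i$ can turn $\alpha$ into a word satisfying $\psi$. Since every element of $U$ is eventually blank, this holds iff $[\alpha]$ satisfies $\exists z_i\,\psi$.

The sentence is true iff its automaton accepts the empty word. ∎

#### From open Kripke structures to first-order formulas

**Theorem 4.** *Model checking hypernode logic is decidable (a) under the product semantics, for every finite $\Sigma$, and (b) under the path semantics, for $|\Sigma|\le2$.*

*Proof.* Let $T$ be $\mathrm{Unzip}(\mathbb K)^\times$ in case (a) and $\mathrm{Unzip}(\mathbb K)$ in case (b). Reachability decides whether $T$ is empty, so assume that it is not. We will code nonempty stutter-reduced words by elements of $U$ in (a), and by pairs of elements in (b). We will also construct two first-order formulas over regular relations:

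- $\mathrm{Seg}((z_x)_{x\in X})$, which defines the set of coded tuples of $\lfloor T\rfloor$;
- $\mathrm{Pre}(z,z')$, which on codes expresses the prefix relation.

These suffice. Translate $\varphi$ by keeping its Boolean connectives and setting
$$(\exists\pi\,\psi)'=\exists(z_{\pi,x})_{x\in X}\,\big(\mathrm{Seg}((z_{\pi,x})_{x\in X})\wedge\psi'\big),\qquad
(x(\pi)\precsim y(\pi'))'=\mathrm{Pre}(z_{\pi,x},z_{\pi',y}).$$
By induction, an assignment into $T$ satisfies $\psi$ iff the codes of its stutter reductions satisfy $\psi'$. So Lemma 3, applied to $\varphi'$, decides $T\models\varphi$.

**(a)** Take $\Gamma=\Sigma\cup\{\#\}$ with a new blank $\#$, and code $u$ by $u\#^\omega$. The relation $\mathrm{Pre}(z,z')$ says that at every position, $z$ is blank or agrees with $z'$. A one-state automaton checks this.

We have $\lfloor T\rfloor=\prod_xL_x$, where $L_x$ is the set of reduced $x$-histories of paths from $I$ to $O$. An automaton for $L_x$ guesses such a path. It reads the value of $x$ in the first world, reads the new value whenever $x$ changes, and moves silently otherwise. The codes of $L_x$ thus form a regular unary relation, with language $L_x\#^*$. Let $\mathrm{Seg}$ say that each $z_x$ lies in the corresponding relation.

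**(b)** Assume $\Sigma\subseteq\{0,1\}$. Take $\Gamma=\{0,1\}$ with blank $0$, so that $U$ is $\mathbb N$ in binary, least significant bit first. The relation $z+z'=z''$ is regular: the automaton stores the carry, and starts and accepts with carry $0$. From addition we can define $\le$, $=$, $0$, $1$, and hence linear equations.

A reduced Boolean word alternates. We code it by $(b,n)$, where $b$ is its first letter and $n$ its number of changes. Then $\mathrm{Pre}$ is $b=b'\wedge n\le n'$.

Let $s,t\in W$ and $f\in\mathbb N^\Delta$. Apply Euler's criterion to the multigraph with $f_e$ copies of each transition $e$. It says that some path from $s$ to $t$ uses each $e$ exactly $f_e$ times iff

1. $\mathbf 1_{w=s}+\sum_{e\text{ into }w}f_e=\mathbf 1_{w=t}+\sum_{e\text{ out of }w}f_e$ for every $w\in W$, and
2. every $e$ with $f_e>0$ is reachable from $s$ using transitions with positive count.

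(Necessity is immediate. For sufficiency, take a longest trail from $s$ in the multigraph. By 1, it ends in $t$, and the unused edges split into cycles. If there were any, then by 2 one would touch the trail and could be inserted into it.)

Condition 1 is linear, and condition 2 is a Boolean combination of the tests $f_e=0$. So we can write their conjunction as a formula $\mathrm{Path}_{s,t}(f)$. With $\Delta_x$ the set of transitions that change $x$, let $\mathrm{Seg}((b_x,n_x)_{x\in X})$ be
$$\bigvee_{s\in I,\ t\in O}\exists f\,\Big(\mathrm{Path}_{s,t}(f)\wedge\bigwedge_{x\in X}\big(b_x=V(s,x)\wedge n_x=\textstyle\sum_{e\in\Delta_x}f_e\big)\Big).$$
This says exactly that one path from $I$ to $O$ has the given first values and numbers of changes. ∎

### 4.3 Model Checking Hypernode Automata

Let $R=\mathrm{Zip}(K,\mathbb A,w_0)$. Write $w\overset{a}{\Rightarrow}w'$ if a path from $w$ to $w'$ consists of zero or more $\varepsilon$-transitions followed by one $a$-transition. Extend this notation to action words by composition, the empty word giving the identity. Put
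$$I_p=\{w\mid w_0\overset{p}{\Rightarrow}w\},\qquad C_r=\{w\mid w\overset{r}{\Rightarrow}w'\text{ for some }w'\}.$$
For $I,C\subseteq W$, let $\mathbb K[I,a,C]$ be the open structure that keeps only the $\varepsilon$-transitions of $K$. Its entry worlds are $I$, and its exit worlds are those that have an $a$-transition into $C$ in $K$.

**Lemma 5.** $R(p,a,r)=\mathrm{Unzip}(\mathbb K[I_p,a,C_r])$.

*Proof.* The action sequence of a path from $w_0$ begins with $par$ iff the path begins with three pieces witnessing
$$w_0\overset{p}{\Rightarrow}w\overset{a}{\Rightarrow}w'\overset{r}{\Rightarrow}w''.$$
Its $(|p|+1)$-th segment lists the valuations along the middle piece, omitting the final world $w'$. A given middle piece can be completed by two outer pieces iff $w\in I_p$ and $w'\in C_r$. These middle pieces, without their last step, are exactly the entry-to-exit paths of $\mathbb K[I_p,a,C_r]$. ∎

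**Theorem 6.** *Model checking hypernode automata is decidable (a) under the product semantics, for every finite $\Sigma$, and (b) under the path semantics, for $|\Sigma|\le2$.*

*Proof.* The sets
$$\mathcal F=\{(\delta(\hat q,p),I_p)\mid p\in A^*\}\subseteq Q\times2^W,\qquad\mathcal B=\{C_r\mid r\in A^*\}\subseteq2^W$$
are finite and computable. For $\mathcal F$, start from $(\hat q,\{w_0\})$ and close under the steps, one for each $a\in A$, that apply $\delta(\cdot,a)$ to the state and take the image of the set under $\overset{a}{\Rightarrow}$. For $\mathcal B$, start from $W$ and close under preimages of the relations $\overset{a}{\Rightarrow}$.

By Definition 1 and Lemma 5, $\mathcal H$ accepts $R$ iff for all $(q,I)\in\mathcal F$, $a\in A$, and $C\in\mathcal B$, the structure $\mathbb K[I,a,C]$ either has no entry-to-exit path or satisfies $\gamma(q)$ in the chosen semantics. Reachability and Theorem 4 decide these finitely many conditions. ∎

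If only traces with infinitely many actions are to be counted, start $\mathcal B$ from the set of worlds that can reach a cycle containing an action. The argument is otherwise the same.

Call a formula *separated* if each trace variable occurs with at most one program variable.

**Corollary 7.** *Under the path semantics, model checking hypernode automata with separated formulas is decidable over every finite domain.*

*Proof.* In a separated formula, a quantifier whose trace variable occurs only with $x$ effectively ranges over $\{\tau(x)\mid\tau\in T\}$. This set is the same for $T$ and $T^\times$. The two semantics therefore agree, and Theorem 6(a) applies. ∎

The three versions of observational determinism in [1, Example 1] become separated after distributing universal quantifiers over conjunctions and renaming bound variables. So do the formulas of the declassification automaton in [1, Figure 1].

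### 4.4 Limits of Model Checking

We now show that the domain restriction in Theorem 6(b) is necessary. Post's correspondence problem asks, for pairs $(u_1,v_1),\dots,(u_m,v_m)$ of nonempty binary words, whether $u_{i_1}\cdots u_{i_k}=v_{i_1}\cdots v_{i_k}$ for some sequence of $k\ge1$ indices. It is undecidable [9].

**Theorem 8.** *Under the path semantics, model checking is undecidable whenever $|\Sigma|\ge3$. This holds for two program variables, one action $a$, and the fixed one-state hypernode automaton labeled by*
$$\varphi=\neg\exists\pi\,\big(x(\pi)\precsim y(\pi)\wedge y(\pi)\precsim x(\pi)\big).$$

*Proof.* Assume $0,1,2\in\Sigma$. Let $h$ be the injective morphism with $h(0)=02$ and $h(1)=12$. Given an instance of Post's problem, build the following structure.

- For each $i$, take a chain of $\varepsilon$-transitions along whose worlds $x$ spells $h(u_i)$ and $y$ spells $h(v_i)$. The shorter word is padded on the right with $2$s.
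- Add an initial world with $x=y=2$. Add $\varepsilon$-transitions from it, and from the last world of every chain, to the first world of every chain.
- Add a sink with $x=0$ and $y=1$. Add $a$-transitions to the sink from itself and from the last world of every chain.

For nonempty $p$, the slice $R(p,a,r)$ contains only the tuple $(0,1)$, so it satisfies $\varphi$. For empty $p$, stutter reduction removes exactly the padding. Whatever $r$ is, the reduced slice is
$$\{(2\,h(u_{i_1}\cdots u_{i_k}),\ 2\,h(v_{i_1}\cdots v_{i_k}))\mid k\ge1,\ 1\le i_1,\dots,i_k\le m\}.$$
The formula $\varphi$ says that no pair in this set has equal components. Hence the automaton accepts iff the instance has no solution. ∎

In particular, larger domains cannot be reduced to Boolean variables, as a footnote in [1, Section 4.1] suggests. Reducing each bit separately forgets the order in which different bits change.

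Finally, [1, Corollary 18] states a running time for hypernode logic that is singly exponential in the formula when the structure is fixed. This bound fails as well. We use Stockmeyer's theorem [12]: satisfiability of first-order sentences over nonempty finite binary words, with the order on positions and a predicate for the letter $1$, is not decidable in elementary time.

**Proposition 9.** *There is a fixed open Kripke structure with four worlds and one four-valued variable for which model checking hypernode logic is not elementary, under either semantics.*

*Proof.* With one variable $x$, the semantics coincide. Take worlds $0,1,2,3$ with $V(w,x)=w$, transitions $2\leftrightarrow0$, $2\leftrightarrow1$, and $1\to3$, entry world $2$, and exit worlds $0,1,3$. The histories are already reduced. They form the set $N\cup E$, where
$$N=\{20,21\}^+,\qquad E=\{20,21\}^*\,213.$$
Hypernode logic is first-order logic over this set with the prefix order.

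The set $E$ consists of the maximal elements, so $E$ and $N$ are definable. A word of $N$ ends in $1$ iff it has an immediate successor in $E$, so this property is definable too. The histories that are prefixes of $2b_1\dots2b_n\in N$, with this property as the letter predicate, form a copy of the word $b_1\dots b_n$.

Thus a sentence $\psi$ about binary words is satisfiable iff some $\pi\in N$ satisfies $\psi$ with all quantifiers restricted to prefixes of $\pi$. The latter is a hypernode formula computable from $\psi$ in polynomial time. ∎

## 5 Related Work

The closest work is [1], from which we take the formalism and the idea of treating slices as open Kripke structures. Our set $\mathcal F$ is a compact form of its slicing and join constructions. The set $\mathcal B$ is an addition. It is needed because acceptance restricts a slice to traces that also perform the later actions of the pattern.

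A conference version of [1] appeared at CONCUR 2023. The journal version [2] states decidability for an extension in which each node is either synchronous or asynchronous. We have not examined the full text of these two versions, and our corrections concern the arXiv version. We know of no other decidability proof, and of no earlier statement of the boundary between two and three values.

The tools in our proof are classical. Lemma 3 is Büchi's method for deciding arithmetic with addition [5], in the general form used for automatic structures by Hodgson and by Khoussainov and Nerode [7]. Projection and complementation also underlie model checking for HyperLTL [6]. That the transition counts of paths are definable with addition follows from Parikh's theorem [8]. The description by flow equations and connectivity appears in Seidl, Schwentick, Muscholl, and Habermehl [11]. Our contribution is to apply these tools to hypernode automata and to determine where decidability ends.

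Undecidability is common among asynchronous hyperlogics. Bozzelli, Peron, and Sánchez [4] encode Post's problem by stuttering in an extension of HyperLTL, and Theorem 8 follows the same idea. Baumeister et al. [3] prove undecidability for asynchronous HyperLTL. Regaud and Zimmermann [10] show that model checking that logic is equivalent to truth in second-order arithmetic.

## 6 Conclusion

Model checking a hypernode automaton reduces to finitely many first-order questions about paths in a finite graph. Ordinary finite automata answer these questions when the variables are decoupled, because each variable has a regular set of histories. They also answer them when the variables are Boolean, because only first values and numbers of changes matter. Two three-valued variables on a common path already encode Post's problem, so the unrestricted statement of [1] must be qualified.
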